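# Bisimulation Metrics on Beliefs Need Not Converge to Average-Reward Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discounted bisimulation metric of a Markov decision process is the optimal value function of a best coupling of the process with itself. Ferns and Precup, who proved this, asked whether the metric tends to the best average-reward value of a coupling as the discount tends to 1. For finite state spaces it does. We show that it need not for the belief space of a finite partially observable process, although optimal values always converge there. In one fixed model with two actions and two observations, the lower and upper limits of the distance between two beliefs can be made those of any computable sequence in $[0,1]$. Independently, the best average-reward value can be made any number in $[0,1]$. This determines exactly which pairs of limits occur for rational data. Neither the number of actions nor the number of observations can be reduced. In particular, we prove that the metric converges uniformly for every finite hidden Markov model, with no mixing assumption.

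## 1 INTRODUCTION

Markov decision processes (MDPs) with large state spaces are often simplified by treating similar states alike. Bisimulation metrics (Ferns et al., 2004; 2011) supply a notion of similarity that bounds differences in optimal value. The metric $\rho_c$ depends on a discount factor $c$, which must be close to 1 when the planning horizon is long.

Ferns & Precup (2014) proved that $\rho_c$ is the smallest optimal value function among all couplings $K$ of the MDP with itself. They proposed using this to transfer results from optimal control to bisimulation. Their first test case was the average reward criterion. For finite MDPs they derived

$$\lim_{c\uparrow1}\rho_c\ \le\ \inf_K J^*(K),\tag{1}$$

where $J^*(K)$ is the optimal average reward of the coupled MDP. They left open whether (1) can be strict, and remarked that on general state spaces the limit may fail to exist.

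For finite MDPs, equality follows quickly from known facts (Proposition 2.2). On arbitrary state spaces even optimal values can diverge, so a counterexample would say little about bisimulation. The informative setting is one where the control theory is known to work. Belief MDPs of finite partially observable MDPs (POMDPs) are such a setting: their normalized discounted values always converge to the optimal average reward (Rosenberg et al., 2002).

We determine how much of this carries over to the metric. With two actions and two observations, the limit in (1) can fail to exist. When it does exist, the two sides can be 0 and 1, in either order. For rational data, the only restriction on the lower and upper limits is computability (Theorem 3.1). With one action or one observation, the limit exists and is an average-reward value, provided that couplings may depend on the history (Theorem 3.2).

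Both theorems turn on whether a small difference between two beliefs can force their observations to disagree. A controller can achieve this by running very many very weak experiments. An uncontrolled model cannot.

Section 2 reviews couplings, average rewards and beliefs. Section 3 proves the two theorems. Section 4 discusses earlier work, and Section 5 lists what remains open.

## 2 BACKGROUND

### 2.1 BISIMULATION METRICS AND COUPLINGS

Consider an MDP with a standard Borel state space, finitely many actions, kernels $P_a$, and rewards $r_a$ in $[0,1]$. Throughout, $\lambda=1-c$. Let $\Lambda(\mu,\nu)$ denote the set of couplings of $\mu$ and $\nu$. The *bisimulation metric* is the pseudometric with values in $[0,1]$ that satisfies

$$\rho_c(x,y)=\max_a\Big[\lambda|r_a(x)-r_a(y)|+c\min_{\xi\in\Lambda(P_a(x),P_a(y))}\xi(\rho_c)\Big].\tag{2}$$

**Definition 1.** A *stationary coupling* $K$ measurably assigns an element of $\Lambda(P_a(x),P_a(y))$ to each $(a,x,y)$. An *adapted coupling* may also use the earlier pairs of states and actions.

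In the coupled process, a policy $\pi$ sees both copies and applies the same action to both. We call $\theta_t=|r_{a_t}(x_t)-r_{a_t}(y_t)|$ the *cost* at time $t$. The policy maximizes cost and the coupling minimizes it.

**Theorem 2.1** (Ferns & Precup, 2014, Theorem 3.3). *Let $V_c^*(K)=\sup_\pi\mathbb E[\lambda\sum_t c^t\theta_t]$. Then $\rho_c=\min_K V^*_c(K)$, where $K$ ranges over stationary couplings.*

### 2.2 THE AVERAGE REWARD CRITERION

Put

$$J^*(K)=\sup_\pi\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\theta_t .$$

Let $J$ be the infimum of $J^*(K)$ over stationary couplings, and let $J_{\rm ad}\le J$ be the infimum over adapted couplings.

**Proposition 2.2.** *In a finite MDP, $\lim_{c\uparrow1}\rho_c=J$.*

*Proof.* Each minimum in (2) is attained at a vertex of a polytope that does not depend on $c$. Hence $\rho_c=\min_{K\in\mathcal K}V_c^*(K)$ for one finite set $\mathcal K$ and all $c$. In a finite MDP, $V_c^*(K)\to J^*(K)$ (Puterman, 1994). So the limit exists and equals $\min_{K\in\mathcal K}J^*(K)\ge J$. The reverse inequality is (1). □

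### 2.3 BELIEF MDPS

A *finite POMDP* has finite sets of hidden states, actions and observations. It is given by reward vectors $r_a$ with entries in $[0,1]$ and nonnegative matrices $M_{a,o}$ such that each $\sum_oM_{a,o}$ is stochastic. It is *rational* if all these entries are.

Its *belief MDP* has as state space the simplex $\Delta$ of distributions on hidden states. At a belief $p$, action $a$ earns $p\cdot r_a$. With probability $\|pM_{a,o}\|_1$ the observation is $o$, and the next belief is $pM_{a,o}/\|pM_{a,o}\|_1$. A coupling of the two copies' observations induces a coupling of their next beliefs. From now on, $\rho_c$, $J$ and $J_{\rm ad}$ refer to the belief MDP.

## 3 THE VANISHING-DISCOUNT LIMIT

**Theorem 3.1.** *There is a rational finite POMDP with two actions and two observations that has the following property. For every computable sequence $(a_j)$ of rationals in $[0,1]$ and every $\kappa\in[0,1]$, there are beliefs $x,y$, rational if $\kappa$ is, such that*

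$$\liminf_{c\uparrow1}\rho_c(x,y)=\liminf_j a_j,\qquad\limsup_{c\uparrow1}\rho_c(x,y)=\limsup_j a_j,\tag{3}$$

*and $J(x,y)=J_{\rm ad}(x,y)=\kappa$.*

*Conversely, any two rational beliefs of any rational finite POMDP satisfy (3) for some such sequence.*

**Theorem 3.2.** *If a finite POMDP has one action or one observation, then $\rho_c\to J_{\rm ad}$ uniformly on $\Delta\times\Delta$ as $c\uparrow1$.*

In the construction for Theorem 3.1, the coupling spells out an initial part of a computation, and the policy then tests it. The discount restricts the useful lengths to order $\log(1/\lambda)$. The distance is then approximately the output of the computation at such a length.

### 3.1 PROGRAMS

We describe POMDPs by finite flowcharts. A hidden state consists of a *node*, a *side* $\sigma\in\{0,1\}$, and one bit for each of finitely many *registers*. There are also absorbing states $\bot_0$ and $\bot_1$, with rewards 0 and 1. Actions and observations are bits. The observation is 0 unless stated otherwise.

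The *value* of a register under a belief is the probability that its bit is 1. An *assignment* $R\leftarrow\alpha_0+\sum_i\alpha_iR_i$ has nonnegative rational coefficients with sum at most 1. It evaluates the right side on the current bits and, using fresh randomness, sets $R$ to 1 with that probability. Values are therefore updated by the same formula.

There are three kinds of nodes.

* An **action node** takes one step. The action selects the next node and a list of assignments.
* A **coupling node** has successors $v_0,v_1$ and takes two steps. First a fair bit $i$ is drawn, observed and stored. Then action $a$ changes the side to $i\oplus a\sigma$, moves to $v_a$, and erases $i$.
* A **signal node** has successors $v_0,v_1$ and takes two steps. First a bit $o$ is observed and stored. It is either the bit of a specified register or a fresh coin of rational bias. Then action 0 moves to $v_o$, while action 1, called *freezing*, earns reward $o$ and moves to $\bot_o$.

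Each node has a *rate*, which is 0, 1, or a register. Every step at the node other than freezing earns $\sigma$ times the corresponding bit.

Under all the beliefs we use, the node and side are known. A *position* is a pair of beliefs with the same node $v$, the same joint law $\mu$ of the register bits, and opposite sides. Let $\Gamma(v,\mu)$ be the distance $\rho_c$ between these two beliefs.

**Lemma 3.3.** *Let $v$ have constant rate $z$.*

1. *At an action node whose assignments do not depend on the side, $\Gamma(v,\mu)=\lambda z+c\max_a\Gamma(v_a,\mu_a)$, where $(v_a,\mu_a)$ results from action $a$.*
2. *At a coupling node, $\Gamma(v,\mu)=(1-c^2)z+c^2\min_a\Gamma(v_a,\mu)$.*
3. *At a signal node, $\Gamma(v,\mu)=(1-c^2)z+c^2\sum_o\Pr(o)\,\Gamma(v_o,\mu(\cdot\mid o))$.*

*Proof.* Part 1 is (2).

For part 2, let the copies draw $i$ and $i'$. Exactly one action keeps their sides opposite: $a=1$ if $i=i'$, and $a=0$ otherwise. The other action makes the beliefs equal. The intermediate distance is therefore $\lambda z+c\Gamma(v_a,\mu)$. A coupling of two fair bits can make either $i=i'$ or $i\ne i'$ certain.

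For part 3, the intermediate distance is $\lambda z+c\Gamma(v_o,\mu(\cdot\mid o))$ if both copies observe $o$. If their observations differ, freezing shows that it is 1, the largest possible value. So it is optimal to make the observations agree. □

### 3.2 AMPLIFYING A SMALL DIFFERENCE

The program $\mathrm{Test}(R,R',Z)$ has rate $Z$ throughout and uses two further registers $H,G$. Each argument is a register or the constant 0. The first step performs

$$H\leftarrow\tfrac14+\tfrac12R\ \text{ on side 0},\qquad H\leftarrow\tfrac14+\tfrac12R'\ \text{ on side 1}.$$

No other assignment in this paper depends on the side. The program then repeats the following *probe* forever.

1. Perform $G\leftarrow H$.
2. On action 0, perform $G\leftarrow\frac14+\frac12G$ and stay at this node. On action 1, proceed.
3. Observe $G$ at a signal node.

A probe that takes action 0 exactly $n$ times at its second node lasts $n+4$ steps. Given $H$, its signal is 1 with probability $\frac12+s(H-\frac12)$, where $s=2^{-n}$ is its *strength*.

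**Lemma 3.4.** *Start the test at a position where $Z$ has value $z$ and is independent of $(R,R')$. Let $\delta$ be the absolute difference between the values of $R$ and $R'$.*

1. *$z\le\Gamma\le z+\delta/\lambda$.*
2. *If $\delta>0$, then for every $\varepsilon>0$ some policy drives the two copies into different absorbing states with probability at least $1-\varepsilon$, against every adapted coupling.*
3. *$\Gamma\to1$ as $c\uparrow1$, uniformly over positions with $\delta\ge\lambda^{1/4}$.*

*Proof.* Let $p_i,q_i$ be the values of $H$ in the two copies after $i$ probes. Then $p_0,q_0\in[\frac14,\frac34]$ and $|p_0-q_0|=\delta/2$. So their log-odds differ by an amount between $2\delta$ and $8\delta/3$. By Bayes' rule, this difference stays constant as long as all signals agree.

The log-odds function has slope at least 4 everywhere, and at most 18 on $[\frac1{16},\frac{15}{16}]$. Hence, while the signals agree,

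$$|p_i-q_i|\le\delta,\qquad\text{and}\qquad|p_i-q_i|\ge\delta/16\ \text{ if }p_i\in[\tfrac18,\tfrac78].$$

The next signals disagree with probability at least $s|p_i-q_i|$, with equality under the maximal coupling.

For part 1, the policy that always plays 0 has cost $z$ at every step. Under the maximal coupling, a disagreement has occurred by time $t$ with probability at most $t\delta$. So $\mathbb E\theta_t\le z+t\delta$ for every policy. Both bounds follow from Theorem 2.1.

Now let the policy make $N$ probes of strength $s\le\frac12$, freezing at the first disagreement. Under any adapted coupling, $(p_i)$ stopped at that time is a martingale. Its increments have absolute value

$$\frac{2s\,p_i(1-p_i)}{1\pm s(2p_i-1)}\le s .$$

By Kolmogorov's inequality, it leaves $[\frac18,\frac78]$ with probability at most $64Ns^2$. The probability of no disagreement is therefore at most

$$64Ns^2+\exp(-Ns\delta/16).\tag{4}$$

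For part 2, take $N=\lceil s^{-3/2}\rceil$ and let $s\to0$.

For part 3, take $s=2^{-n}\in[\frac12\lambda^{1/2},\lambda^{1/2}]$ and $N=\lceil\lambda^{-7/8}\rceil$. Then (4) tends to 0, and the probes last $N(n+4)=o(1/\lambda)$ steps. After a disagreement the cost is 1 forever. □

**Remark 1.** The bound (4) does not use the sides. Two beliefs at the start of a probe that give $H$ different values in $[\frac14,\frac34]$ therefore have distance tending to 1, however close they are. Normalized optimal values, by contrast, are 1-Lipschitz in the belief for every discount.

### 3.3 DICTATING A WORD

Fix $B=2^k$ and $\eta=B^{-10}$. A *dictation* is a program of rate 1 in which the coupling feeds letters from $\{0,\dots,B-1\}$ to a finite automaton. Each letter triggers assignments to some working registers. An *initialization* resets the automaton and sets every working register to a constant or to a copy of a non-working register.

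The dictation starts just after an initialization and proceeds in rounds of $b=2k+3$ steps.

1. A sequence of $k$ coupling nodes selects a letter.
2. A signal node tosses a coin that shows 1 with probability $\eta$.
3. If the coin shows 1, the letter is processed. Otherwise the initialization is performed.

The dictation exits when the automaton declares the word *complete*. No register is observed, so each initialization restores the starting position.

**Lemma 3.5.** *Let $A(w)$ be the distance at the exit position for a complete word $w$. The distance at the start satisfies*

$$1-\Gamma=\sup_w\ \phi_{|w|}\,(1-A(w)),$$

*for certain numbers $\phi_\ell\in[0,1]$ depending on $c$. With $L=\log_B(1/\lambda)$, as $c\uparrow1$ we have $\phi_\ell\to0$ uniformly for $\ell\ge L/9$, and $\phi_\ell\to1$ uniformly for $\ell\le L/11$.*

*Proof.* Let $\beta=c^b$. Let $g(w)$ be one minus the distance after $w$ has been processed, and let $g_0=1-\Gamma$. For incomplete $w$, Lemma 3.3 gives

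$$g(w)=\beta\max_d\,[\eta\,g(wd)+(1-\eta)g_0].$$

Unrolling this along a complete word of length $\ell$ gives

$$g_0\ge(\beta\eta)^\ell(1-A(w))+\beta(1-\eta)\frac{1-(\beta\eta)^\ell}{1-\beta\eta}\,g_0 .$$

This rearranges to $g_0\ge\phi_\ell(1-A(w))$, where

$$\phi_\ell=\frac{(1-\beta\eta)(\beta\eta)^\ell}{1-\beta+\beta(1-\eta)(\beta\eta)^\ell}.$$

Now follow maximizing letters. If they complete a word, equality holds for that word. If they never do, then $g_0=\beta(1-\eta)g_0/(1-\beta\eta)$, so $g_0=0$. This proves the formula.

For $\ell\ge L/9$ we have $\phi_\ell\le\eta^\ell/\lambda\le\lambda^{1/9}$. For $\ell\le L/11$ we have

$$1-\phi_\ell\le\frac{b\lambda}{(1-\eta)\beta^{\ell+1}\eta^\ell}=O(\lambda^{1/11}).\qquad\square$$

### 3.4 PRESCRIBING THE LIMITS

A *queue machine* has a deterministic finite control. At each step it removes the front symbol of its queue and appends at most two symbols. Such machines can simulate Turing machines without ever emptying the queue (see Shepherdson & Sturgis, 1963).

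We add two output variables $Z_0,Z_1$, initially 0. A step may *print* one bit $d$, replacing some $Z_i$ by $(Z_i+d)/2$. The control state determines which variable is *displayed*. Let $z_t$ be the displayed value after $t$ steps.

**Lemma 3.6.** *There is one queue machine with the following property. For every computable sequence $(a_j)$ of rationals in $[0,1]$, some initial word $e$ yields an infinite run with a nonempty queue and times $0<\tau_1<\tau_2<\cdots$ such that*

$$\tau_{j+1}\ge j\tau_j,\qquad|z_t-a_j|\le2^{-j}\quad(\tau_j\le t<\tau_{j+1}).$$

*Proof.* The word $e$ encodes a program $f$. In stage $j=1,2,\dots$, the machine computes the bit string $f(j)$, prints it to the undisplayed variable, and switches the display. Let $\tau_j$ be the time of this switch, and put $\tau_0=0$.

By Kleene's recursion theorem, $f$ may use $e$. Let $f(j)$ simulate the machine on $e$ up to time $\tau_{j-1}$. It then returns the first $m=j(\tau_{j-1}+1)$ binary digits of $a_j$, least significant first, writing $1=0.11\ldots$ if necessary. By induction $f$ is total. Printing takes at least $m$ steps and leaves the variable within $2^{-m}$ of $a_j$. □

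*Proof of Theorem 3.1.* Pad the machine's alphabet to $\{1,\dots,B-1\}$ with $B=2^k$, and write $\#$ for the letter 0. The *code* of a word is obtained from 0 by applying $u\mapsto(u+d)/B$ for each of its symbols $d$ in turn. No symbol is 0, so distinct words of length at most $m$ have codes at least $B^{-m}$ apart.

**Module I.** A non-working register $E$ has the code of $e$ as its value. The module initializes and runs a dictation whose initialization is

$$U\leftarrow0,\quad V\leftarrow E,\quad D\leftarrow1,\quad Z_0,Z_1\leftarrow0 .$$

Complete words have the form $u_1\#u_2\#$, with no $\#$ in $u_1$ or $u_2$. Letters act as follows.

* Every letter performs $D\leftarrow B^{-50}D$.
* Every symbol $d$ of $u_1u_2$ performs $U\leftarrow(U+d)/B$.
* Every symbol of $u_1$ is also given to the machine's control as if it were the front of the queue. Each appended symbol $d'$ performs $V\leftarrow(V+d')/B$, and printing acts on the registers $Z_0,Z_1$.

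At the exit, an action node of rate 1 chooses between $\mathrm{Test}(U,V,Z)$ and $\mathrm{Test}(D,0,Z)$, where $Z$ is the displayed register. This register is updated only from itself and fresh randomness, so Lemma 3.4 applies.

Let $v$ be the word of appended symbols. Call the dictated word *valid* if $u_1u_2=ev$. In a valid word, $u_1$ lists the first $t=|u_1|$ symbols read in the true run. Indeed, if its first $i$ symbols are correct, then the next symbol of $ev$ is the front of the true queue, which is nonempty.

So there is exactly one valid word for each $t$. Its length lies in $[t,\,2t+|e|+2]$, the registers $U,V$ have equal values, and $Z$ has value $z_t$. For an invalid word of length $\ell$, the values of $U$ and $V$ differ by at least $B^{-2\ell-|e|}$.

We claim that the distance $\Gamma_{\rm I}$ at the start of the module satisfies

$$\min_{L/500\le t\le L/9}z_t-o(1)\ \le\ \Gamma_{\rm I}\ \le\ z_{\lceil L/25\rceil}+o(1).\tag{5}$$

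For the lower bound, take $\lambda$ small and consider a complete word $w$ of length $\ell$ in Lemma 3.5.

* If $\ell\ge L/9$, then $\phi_\ell=o(1)$.
* If $\ell\le L/200$, then $D$ has value at least $\lambda^{1/4}$. So $A(w)=1-o(1)$ by Lemma 3.4(3).
* If $\ell<L/9$ and $w$ is invalid, then $U$ and $V$ differ in value by at least $B^{-|e|}\lambda^{2/9}\ge\lambda^{1/4}$. Again $A(w)=1-o(1)$.
* Otherwise $w$ is valid with $L/500\le t\le L/9$, and $A(w)\ge z_t$ by Lemma 3.4(1).

For the upper bound, take the valid word with $t=\lceil L/25\rceil$. For small $\lambda$ its length is at most $L/11$, and $D$ has value at most $\lambda^2$. Hence $\phi_{|w|}=1-o(1)$ and $A(w)\le z_t+2\lambda$. This proves (5).

**Module II.** This module begins at rate 0 with $F\leftarrow1/B$. The policy repeats $F\leftarrow F/B$ until it chooses to stop, at which point $F$ has value $B^{-n}$ for some $n\ge1$. A dictation follows, with initialization $D\leftarrow1$. Every letter performs $D\leftarrow D/B$, and the first $\#$ completes the word. The exit leads to $\mathrm{Test}(D,F,0)$.

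The policy can reach $n=\lceil L/9\rceil+1$ in $o(1/\lambda)$ steps. Words of length $\ell\ge L/9$ have $\phi_\ell=o(1)$. For shorter words, $D$ and $F$ differ in value by at least $\frac12\lambda^{1/9}\ge\lambda^{1/4}$. Lemmas 3.3–3.5 give

$$\Gamma_{\rm II}\to1.\tag{6}$$

**The whole program.** The program starts at a signal node that observes a register $C$. Outcome 1 leads to Module I. Outcome 0 leads to a coupling node whose successors are Modules I and II. Both nodes have rate 0. The POMDP does not depend on $(a_j)$ or $\kappa$.

Let $(x,y)$ be the position at the first node in which the registers are independent, $E$ has the code of $e$ as its value, $C$ has value $\kappa$, and all others are 0.

By Lemma 3.3 and (6), the bounds (5) also hold for $\rho_c(x,y)$. So its lower limit is at least $\liminf a_j$ and its upper limit is at most $\limsup a_j$. Now choose $c$ so that $L=500\tau_j$. For large $j$, every time appearing in (5) lies in $[\tau_j,\tau_{j+1})$, and so $\rho_c(x,y)=a_j+o(1)$. This proves (3).

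**The bound $J_{\rm ad}\ge\kappa$.** Fix $\varepsilon>0$ and consider the following policy. It freezes exactly when two signals disagree, and it keeps the sides opposite at coupling nodes. At the exit of the dictation in Module I it selects $\mathrm{Test}(D,0,Z)$ and follows Lemma 3.4(2), which applies because $D$ has positive value.

Under any adapted coupling, the first copy observes $C=1$ with probability $\kappa$. On this event there are three possibilities:

* Two signals disagree before the test, and the cost is 1 from then on.
* The dictation of Module I never ends, and the cost is 1 at each of its steps.
* The test is reached, and with conditional probability at least $1-\varepsilon$ the cost is eventually always 1.

So the average cost is at least $\kappa(1-\varepsilon)$.

**The bound $J\le\kappa$.** Define $K$ as follows. It keeps equal beliefs equal, couples all signals maximally, and selects Module II at the first coupling node. In that module's dictation it spells $1^{n-1}\#$, where $B^{-n}$ is the value of $F$.

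The next letter is determined by the values of $D$ and $F$, so this rule is stationary. It concerns only countably many reachable pairs. Using the product coupling elsewhere makes $K$ measurable.

With probability $1-\kappa$, both copies observe $C=0$. On this event, whatever the policy does, the cost is almost surely eventually always 0. This is clear if the policy freezes, makes the beliefs equal, or never stops decreasing $F$. Otherwise the dictation almost surely ends. The test then has $\delta=z=0$, so its signals always agree and its cost is 0. Hence $J^*(K)(x,y)\le\kappa$.

**The converse.** The right side of (2) is a $c$-contraction. On functions with values in $[0,1]$, replacing $c$ by $c'$ changes it by at most $|c-c'|$. Therefore

$$\|\rho_c-\rho_{c'}\|_\infty\le|c-c'|/(1-c).$$

With $c_j=1-1/j$, it follows that $\rho_c$ is within $1/j$ of $\rho_{c_j}$ for $c\in[c_j,c_{j+1}]$. Let $a_j$ be the value at $(x,y)$ after $j^2$ iterations of (2) from zero, at discount $c_j$. This is a rational number computable by finitely many linear programs, and it is within $\exp(-j)$ of $\rho_{c_j}(x,y)$. So (3) holds. □

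**Corollary 3.7.** *In the POMDP of Theorem 3.1, each of the following occurs at some pair of rational beliefs.*

1. *$\liminf\rho_c=0$ and $\limsup\rho_c=1$.*
2. *$\lim\rho_c=0$ and $J=1$.*
3. *$\lim\rho_c=1$ and $J=0$.*
4. *$\lim\rho_c$ exists, but is not the optimal average reward of any rational finite POMDP at any rational belief.*

*Proof.* Only part 4 needs an argument. The optimal average reward of a finite POMDP is the supremum of the average rewards of its deterministic finite-memory policies (Venel & Ziliotto, 2016; Chatterjee et al., 2022). For rational data it is thus the supremum of a computable sequence. Take $(a_j)$ decreasing to a noncomputable limit. If that limit were also such a supremum, it would be computable. □

### 3.5 ONE ACTION OR ONE OBSERVATION

With one action the POMDP is a hidden Markov model, and we omit the action from the notation. To prove Theorem 3.2, we first show that amplification is impossible.

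**Lemma 3.8.** *For every finite hidden Markov model there is a constant $C$ such that any two beliefs with $\|p-q\|_1=\delta>0$ have an adapted coupling satisfying*

$$\sup_t\mathbb E\,\theta_t\le\omega(\delta):=C\delta\ln(8/\delta).$$

*Proof.* Let $Q_p$ be the law of the infinite observation sequence started from $p$. Write $\nu[w]$ for the mass that $\nu$ gives to sequences beginning with $w$. The laws $Q_p$ span a finite-dimensional space of signed measures. This space is preserved by the maps $T_w$ defined by $(T_w\nu)(A)=\nu(wA)$.

Fix a Euclidean norm on it. Let $s_1(w)\ge s_2(w)$ be the two largest singular values of $T_w$, with $s_2=0$ in dimension one. Sums over $w$ below range over words of length $t$, and implied constants depend only on the model.

Since $\sum_w\|T_w\nu\|_{TV}=\|\nu\|_{TV}$, we have $\sum_ws_1(w)=O(1)$.

Let $\mu=Q_u$ for the uniform belief $u$. Every $\nu$ in our space has a density $h$ with respect to $\mu$. Define $R_w\nu=(\nu[w]/\mu[w])\,T_w\mu$, with $R_w=0$ if $\mu[w]=0$. By martingale convergence,

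$$\sum_w\|T_w\nu-R_w\nu\|_{TV}=\mathbb E_\mu\big|h-\mathbb E_\mu[h\mid o_1,\dots,o_t]\big|\longrightarrow0 .$$

Each $R_w$ has rank at most one. Applying this to a basis gives $\sum_ws_2(w)\to0$.

By Cauchy–Schwarz, $b_t:=\sum_w\sqrt{s_1(w)s_2(w)}$ tends to 0. The product $s_1s_2$ is the norm of the exterior square of $T_w$, so $b_{t+t'}\le b_tb_{t'}$. Hence $b_t=O(\gamma^t)$ for some $\gamma<1$.

Now couple the observations maximally at every step. Both copies see $w$ with probability at most $m_w=\min(Q_p[w],Q_q[w])$. When $m_w>0$, put

$$D_{w,o}=\big|Q_p[wo]\,Q_q[w]-Q_q[wo]\,Q_p[w]\big| .$$

This is the absolute determinant of two fixed linear functionals evaluated at $T_wQ_p$ and $T_wQ_q$. So $D_{w,o}=O(s_1(w)s_2(w))$. Also $D_{w,o}\le Q_p[w]Q_q[w]$, whence

$$m_w\,\big|Q_p(o\mid w)-Q_q(o\mid w)\big|=\frac{D_{w,o}}{\max(Q_p[w],Q_q[w])}\le\sqrt{D_{w,o}} .$$

The first disagreement therefore occurs at step $t+1$ with probability $O(b_t)$.

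Let $p_w,q_w$ be the beliefs after $w$, and let $M_w$ be the corresponding matrix product. Then

$$\sum_wm_w\|p_w-q_w\|_1\le2\sum_w\|(p-q)M_w\|_1\le2\delta .$$

So the probability of a first disagreement at step $t+1$ is also at most $\delta$. Moreover, histories without a disagreement contribute at most $2\delta$ to $\mathbb E\theta_t$. Altogether,

$$\mathbb E\theta_t\le2\delta+\sum_{i\ge0}\min\big(\delta,O(\gamma^i)\big)=O\big(\delta\ln(8/\delta)\big).\qquad\square$$

*Proof of Theorem 3.2.* Suppose first that there is one action. By (2), $\rho_c$ is at most the normalized discounted cost of any adapted coupling. Hence $\rho_c(p,q)\le\omega(\|p-q\|_1)$, and the triangle inequality makes the family $(\rho_c)$ equicontinuous. It suffices to prove pointwise convergence.

The upper limit of Abel means is at most that of Cesàro means, so $\limsup\rho_c\le J_{\rm ad}$. For the other direction we follow the compactness method of Renault (2011). We may use auxiliary randomness when building a coupling. Conditioning on the history of the pair removes it, because each set $\Lambda(\cdot,\cdot)$ is convex.

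Fix $(x,y)$ and $\varepsilon>0$, and let $v=\liminf\rho_c(x,y)$. We claim that for each $n$ there are an adapted coupling and a time $m_n$ such that

$$\frac1i\sum_{t=m_n}^{m_n+i-1}\mathbb E\theta_t\le v+\varepsilon\qquad(1\le i\le n).$$

Otherwise, every sequence of expected costs would split into blocks of length at most $n$ and mean greater than $v+\varepsilon$. Its first $T$ terms would sum to at least $(v+\varepsilon)(T-n)$. Summation by parts would give $\rho_c(x,y)\ge(v+\varepsilon)(1-n\lambda)$, contradicting the definition of $v$.

Let $\nu_n$ be the finitely supported law of the pair at time $m_n$. Partition $\Delta\times\Delta$ into finitely many cells, so small that $\omega$ is at most $\varepsilon$ on the distances between corresponding coordinates within a cell. There is an infinite set $I$ of indices for which the cell distributions of the $\nu_n$ are within total variation distance $\varepsilon$ of each other. Fix $n_0\in I$.

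For $n\in I$, draw a pair from $\nu_{n_0}$ and an auxiliary pair from $\nu_n$, so that they share a cell with probability at least $1-\varepsilon$. Run the auxiliary pair as the $n$th coupling runs after time $m_n$. Join each coordinate of the first pair to its auxiliary counterpart by Lemma 3.8, sampling its move conditionally on the counterpart's move.

At every time, the expected costs of the two pairs differ by at most $3\varepsilon$. We obtain a coupling started from $\nu_{n_0}$ whose first $n$ Cesàro means are all at most $v+4\varepsilon$.

Adapted couplings started from $\nu_{n_0}$ form a countable product of polytopes, on which each $\mathbb E\theta_t$ is continuous. By compactness, one of them has all its Cesàro means at most $v+4\varepsilon$. Follow the $n_0$th coupling until time $m_{n_0}$ and then switch to this one. This shows $J_{\rm ad}(x,y)\le v+4\varepsilon$.

Finally, suppose that there is one observation. Belief transitions are then deterministic and nonexpansive in $\ell_1$. So the coupling is unique and $\rho_c(p,q)\le\|p-q\|_1$. Renault (2011) proves that a deterministic problem with a compact state space, continuous rewards and nonexpansive transitions has a uniform value. That is, its optimal finite-horizon averages converge, and for each $\varepsilon$ a single play comes within $\varepsilon$ of the limit at all long horizons. Applied to the coupled process, with the next action included in the state, this gives $\rho_c\to J_{\rm ad}=J$. Equicontinuity again makes the convergence uniform. □

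## 4 RELATED WORK

For finite Markov chains, long-run optimal couplings were studied by O'Connor et al. (2022), and their discounted counterparts by Brugère et al. (2024) and Calo et al. (2024). Suilen & Pérez (2026) express the metric of a finite MDP as the value of a robust MDP. From that viewpoint, Proposition 2.2 is an instance of the classical theory of perfect-information games (Liggett & Lippman, 1969), and we do not claim it as new. Bisimulation relations on beliefs were considered by Castro et al. (2009).

The closest counterexamples come from game theory. Ziliotto (2016) constructed a finite two-player game with a hidden state and public signals whose discounted values diverge. Renault & Ziliotto (2020) gave a family of such games with oscillations arbitrarily close to the full payoff range. Our restart mechanism, under which a long run takes exponential time, comes from these examples. They do not concern bisimulation, and their values are Lipschitz in the belief uniformly in the discount. Remark 1 shows that bisimulation metrics lack this property. We use its failure to test words exactly, and so to obtain every possible pair of limits, including 0 and 1, in a single model.

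Other ingredients also have precedents. The coupling node is a form of Defender's forcing (Jančar & Srba, 2008), and related gadgets appear in (Chen et al., 2012). Encoding words as probabilities goes back to Rabin (1963), and comparing such codes to Bertoni et al. (1977). Madani et al. (2003) proved undecidability results for long-run POMDP values. The fact that stepwise couplings can be much worse than unrestricted ones is familiar in adapted optimal transport (Acciaio et al., 2025).

Exponential forgetting in hidden Markov models is well known under additional hypotheses (Atar & Zeitouni, 1997; Travers, 2014). The use of the exterior square comes from that literature. Lemma 3.8 needs no such hypothesis because it concerns predictions of observations rather than of the hidden state. The one-observation case of Theorem 3.2 is a direct application of (Renault, 2011).

## 5 CONCLUSIONS AND FUTURE WORK

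The representation of Ferns and Precup holds at each discount, but its optimal coupling changes with the discount. On a finite state space only finitely many couplings are needed, and the average-reward theory carries over. On the belief space of a finite POMDP, two actions and two observations are enough for the limits of the metric to be unrelated to the average-reward value of couplings. This does not contradict their infinite-state version of (1), which is stated under additional conditions. It shows that compactness, continuity and convergence of the MDP's own optimal values cannot replace those conditions.

Several questions remain. For hidden Markov models we have proved convergence to $J_{\rm ad}$, but we do not know whether $J=J_{\rm ad}$. Our POMDP contains a universal machine, and the least number of hidden states needed for divergence is unknown. Finally, the construction relies on transitions of probability zero, and it would be useful to know which positivity assumptions restore equality in (1).
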